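# EXISTENCE OF GEOMETRIC RATES FOR REVERSIBLE AND HYBRID MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: 60J05 (60J22, 30D15)

Keywords and phrases: Geometric ergodicity, reversible Markov chain, hybrid sampler, logarithmic integral.

**Abstract**

We ask whether the $n$th root of the total variation distance to stationarity converges, for a given start of a Markov chain. For reversible chains we prove that it does whenever the initial density is square-integrable, and that the limit is the $L^2$ rate of that same density. For the distance between two copies of the chain, square-integrability can be relaxed by a monotone weight exactly when a logarithmic integral converges. We also show that a reversible, $\phi$-irreducible, aperiodic chain on a countably generated space is geometrically ergodic as soon as it converges geometrically along some subsequence from each point of a set of positive measure. This fails for general non-reversible chains. Finally, the limit exists from almost every point for random-scan, variable-at-a-time Metropolis-Hastings samplers with bounded proposal densities, though not for all reversible chains.

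## 1 Introduction

Geometric ergodicity of a Markov chain $P$ with stationary distribution $\pi$ is an upper bound, $\|P^n(x,\cdot)-\pi\|_{\rm var}\le C_x\rho^n$. Its many equivalent forms have been studied in detail (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001; Kontoyiannis and Meyn, 2012; Gallegos-Herrada et al., 2024). In proving one of the equivalences, Roberts and Rosenthal (1997, Proposition 2.1) introduce the quantity

$$r_x=\liminf_{n\to\infty}\|P^n(x,\cdot)-\pi\|_{\rm var}^{1/n},$$

and use it to bound the distance at all times. This suggests two questions. Is the lower limit a limit, so that one may speak of *the* rate from $x$? And does $r_x<1$, which concerns only a subsequence of times, already imply geometric ergodicity? Submultiplicativity answers neither question, since it applies to worst-case distances.

We first give a sufficient condition for the limit to exist (Proposition 2.1), which involves running the chain in imaginary time. It shows (Theorem 2.1) that for reversible chains, the equivalence of total variation and $L^2$ convergence in Roberts and Rosenthal (1997, Theorem 2.1) holds for each initial law in $L^2(\pi)$ separately. Moreover, a total variation bound along a subsequence is enough.

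We then ask how much integrability is needed. Consider two copies of a reversible chain whose initial densities satisfy $\pi(f^2e^{-2\omega(\log^+f)})<\infty$, with $\omega$ non-decreasing. We prove (Theorem 2.2) that their distance always has a rate if and only if $\int_1^\infty\omega(u)u^{-2}\,du<\infty$. When one copy is stationary, we show that $L^2$ cannot be replaced by $L^p$ for any $p<2$ (Proposition 2.2).

In Section 3 we turn to starting points. Both questions have negative answers in general, and the first has a negative answer even for reversible chains. Nevertheless, the second has a positive answer for reversible chains and for certain two-step deterministic scans (Theorem 3.1). The first has a positive answer for random-scan hybrid samplers with bounded proposal densities (Theorem 3.2), whose $n$-step laws typically have a singular part for every $n$.

For a *bounded* centred density $f$, Theorem 2.1 follows from the familiar inequality $\|P^nf\|_2^2\le\|f\|_\infty\|P^{2n}f\|_1$. This covers starting points of countable reversible chains, whose rates are studied by Chen (2000) and by Stadje and Wübker (2011). The inequality gives nothing for unbounded densities. Wang (2022) computes exact rates for independence samplers. Kontoyiannis and Meyn (2012, Proposition 1.6 of the arXiv version) display a pointwise limit in a $V$-norm, but the spectral radius formula on which it rests concerns the operator norm.

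Our analytic tools are two classical theorems on logarithmic integrals, stated where they are used. Studying functions of a self-adjoint operator through a unitary group is also an old idea (cf. Cheeger et al., 1982).

## 2 Rates from a given initial distribution

Let $P$ be a Markov kernel on $\mathcal X$ with stationary distribution $\pi$, and let $\Pi g=\pi(g)$. For a finite signed or complex measure $\nu$, write $\|\nu\|_1=|\nu|(\mathcal X)$ and $\|\nu\|_{\rm var}=\frac12\|\nu\|_1$. We identify $\nu=f\pi$ with $f$ when taking $L^p(\pi)$ norms. If $P$ is reversible, then $(f\pi)P=(Pf)\pi$ and $P$ is self-adjoint on $L^2(\pi)$.

Define

$$r_*(\nu)=\liminf_{n\to\infty}\|\nu P^n\|_1^{1/n},\qquad r^*(\nu)=\limsup_{n\to\infty}\|\nu P^n\|_1^{1/n},$$

and say that $\nu$ *has a rate* if these agree. For real $t$, put $\nu e^{itP}=\sum_n(it)^n\nu P^n/n!$. Its norm is at most $e^{|t|}\|\nu\|_1$, and the following criterion asks for somewhat slower growth. It does not require reversibility.

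**Proposition 2.1** *A finite signed measure $\nu$ has a rate whenever*

$$\int_{-\infty}^\infty\frac{\log^+\|\nu e^{itP}\|_1}{1+t^2}\,dt<\infty .\tag{1}$$

**Proof:**
Fix $b>r_*(\nu)$. For measurable $g$ with $|g|\le1$, set $c_n=\nu P^n(g)$. Since $\|\nu P^n\|_1$ is non-increasing, we have $\sup_{N\ge n}|c_N|\le\|\nu P^n\|_1$. Also

$$\Big|\sum_nc_n(it)^n/n!\Big|\le\|\nu e^{itP}\|_1 .$$

Lemma 4.1 (see Appendix) therefore gives $\limsup|c_n|^{1/n}\le r_*(\nu)$. So $\sup_nb^{-n}|\nu P^n(g)|<\infty$ for every bounded measurable $g$. By the uniform boundedness principle, $\|\nu P^n\|_1=O(b^n)$. Hence $r^*(\nu)\le b$. □

We shall also use a standard fact about moments.

(M) *If a finite signed measure $m$ on $[-1,1]$ satisfies $\int s^n\,m(ds)=O(b^n)$, then $m$ is carried by $[-b,b]$.*

Indeed, the Cauchy transform of $m$ then extends analytically to $|z|>b$, and the Stieltjes inversion formula applies.

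**Theorem 2.1** *Let $P$ be reversible, let $\mu\in L^2(\pi)$ be a probability measure, and let $0\le\rho\le1$. The following are equivalent.*

*(i) $\liminf_n\|\mu P^n-\pi\|_{\rm var}^{1/n}\le\rho$;*

*(ii) $\limsup_n\|\mu P^n-\pi\|_{\rm var}^{1/n}\le\rho$;*

*(iii) $\|\mu P^n-\pi\|_{L^2(\pi)}\le\rho^n\|\mu-\pi\|_{L^2(\pi)}$ for all $n\ge1$.*

*In particular, the $n$th roots of the two distances converge to the same limit.*

**Remark 2.1** *The common limit depends on $\mu$, and may be smaller than $\|P-\Pi\|_{L^2(\pi)}$. Relative entropy lies between $2\|\mu P^n-\pi\|_{\rm var}^2$ and $\|\mu P^n-\pi\|_{L^2(\pi)}^2$, so its $n$th root converges to the square of this limit.*

**Proof:**
Write $\mu-\pi=f\pi$.

$(i)\Longrightarrow(ii)$: Since $e^{itP}$ is unitary, $\|e^{itP}f\|_1\le\|e^{itP}f\|_2=\|f\|_2$. Thus (1) holds.

$(ii)\Longrightarrow(iii)$: Let $\mathcal E$ be the spectral measure of $P$, and let $b>\rho$. For bounded $g$, the measure $\langle\mathcal E(ds)f,g\rangle$ has moments $\langle P^nf,g\rangle=O(b^n)$. By (M), the function $\mathcal E(\{|s|>b\})f$ is orthogonal to every bounded $g$, so it vanishes. Therefore $\|P^nf\|_2\le b^n\|f\|_2$. Now let $b\downarrow\rho$.

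$(iii)\Longrightarrow(i)$: This follows from $\|\cdot\|_1\le\|\cdot\|_2$. □

We next find how far square-integrability can be relaxed. Given a non-decreasing function $\omega:[0,\infty)\to[0,\infty)$, let $\mathcal P_\omega$ be the set of probability measures $f\pi$ such that

$$\pi\big(f^2e^{-2\omega(\log^+f)}\big)<\infty .$$

This class always contains $\pi$.

**Theorem 2.2** *The following are equivalent.*

*(i) $\int_1^\infty\omega(u)\,u^{-2}\,du<\infty$;*

*(ii) for every reversible chain and all $\mu,\mu'\in\mathcal P_\omega$, the limit of $\|\mu P^n-\mu'P^n\|_{\rm var}^{1/n}$ exists.*

*Furthermore, if (i) fails, then for each $\lambda\in(0,1)$ there are a geometrically ergodic birth-death chain on $\mathbb Z$ and $\mu,\mu'\in\mathcal P_\omega$ with*

$$r_*(\mu-\mu')=0,\qquad r^*(\mu-\mu')\ge\lambda .$$

**Remark 2.2** *1. If $\omega(u)=u/(\log u)^c$ for large $u$, then (ii) holds precisely when $c>1$. For $c=1$, the counterexample has densities in $L^p(\pi)$ for every $p<2$.*

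*2. The category argument below is the usual way of producing irregular orbits of an operator (cf. Beauzamy, 1988). It uses Levinson's theorem (Levinson, 1940; Koosis, 1988, Chapter VII), which states the following. If a finite complex measure $\sigma$ on $\mathbb R$ satisfies $\int_1^\infty u^{-2}\log|\sigma|([u,\infty))\,du=-\infty$, and its Fourier transform vanishes on an interval, then $\sigma=0$.*

**Proof:**
$(i)\Longrightarrow(ii)$: We have $\omega(u)/u\le\int_u^\infty\omega(v)v^{-2}dv\to0$. Choose $u_0>0$ such that $4\omega(u)\le u$ for $u\ge u_0$. Let $\mu=f\pi$ and $K=\pi(f^2e^{-2\omega(\log^+f)})$. For $u\ge u_0$,

$$\|f\mathbf 1_{f\le e^u}\|_2\le K^{1/2}e^{\omega(u)},\qquad\|f\mathbf 1_{f>e^u}\|_1\le Ke^{-u/2}.$$

The operator $e^{itP}$ has norm $1$ on $L^2(\pi)$ and norm at most $e^{|t|}$ on $L^1(\pi)$. Taking $u=u_0+2|t|$ gives

$$\|\mu e^{itP}\|_1\le K^{1/2}e^{\omega(u_0+2|t|)}+K .$$

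A bound of the same form holds for $\mu'$. By (i), the measure $\mu-\mu'$ satisfies (1).

$(ii)\Longrightarrow(i)$: We assume that (i) fails and prove the final assertion.

*The chain.* Choose $a\in(0,\frac12)$ with $\lambda=2\sqrt{a(1-a)}$, and put $\kappa=\sqrt{a/(1-a)}$. From $j\ne0$, the chain moves one step away from $0$ with probability $a$, and otherwise one step towards $0$. From $0$, it moves to each of $\pm1$ with probability $a/2$, and otherwise stays. It is reversible, with $\pi(j)=c\kappa^{2|j|}$ for $j\neq0$ and $\pi(0)=2c$.

The function $V(j)=\kappa^{-|j|}$ satisfies $PV=\lambda V$ off $0$, and $\pi(V)<\infty$. Run copies from $j$ and from $\pi$ with the same outward and inward decisions. Their absolute values stay ordered, so they meet by the time the larger one reaches $0$. Hence

$$\|P^n(j,\cdot)-\pi\|_{\rm var}\le\big(V(j)+\pi(V)\big)\lambda^n .\tag{2}$$

*A space of initial conditions.* Put $\delta=\frac12\log(1/\kappa)$ and $W(u)=\min\{\omega(\delta u),\delta u\}$. Then $W$ is non-decreasing, and $\int_1^\infty W(u)u^{-2}du=\infty$. To see the divergence, note that either $W(u)=\omega(\delta u)$ for all large $u$, or $W(u)=\delta u$ for an unbounded set of $u$. In the second case, each corresponding interval $[u,2u]$ contributes at least $\delta/2$.

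Let $\mathcal B$ be the Banach space of real sequences $\psi=(\psi_j)_{j\ge1}$ with norm $\sum_j|\psi_j|e^{-W(j)}$. Define an odd measure $\nu_\psi$ by

$$\nu_\psi(\pm j)=\pm\kappa^j\psi_j,\qquad\nu_\psi(0)=0 .$$

Since $\kappa^j\le e^{-W(j)}$, the map $\psi\mapsto\nu_\psi$ is bounded from $\mathcal B$ to $\ell^1(\mathbb Z)$.

The density $f$ of $\nu_\psi$ satisfies $\pi(f^2e^{-2\omega(\log^+|f|)})<\infty$. Indeed, a state $j\ge1$ with $|f(j)|\le e^{\delta j}$ contributes at most $c\kappa^j$, and any other state $j\ge1$ contributes at most $c^{-1}\psi_j^2e^{-2W(j)}$. The same applies to every multiple of $\psi$. So each non-zero $\nu_\psi$ is a multiple of $\mu-\mu'$ for some $\mu,\mu'\in\mathcal P_\omega$, namely its normalized positive and negative parts.

Direct calculation shows that $\nu_\psi P=\nu_{\psi'}$, where

$$\psi'_j=\tfrac\lambda2(\psi_{j-1}+\psi_{j+1}),\qquad\psi_0=0 .\tag{3}$$

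*Fast initial conditions are dense.* Fix $\epsilon>0$, and let $I=\{\theta\in(1,2):|\cos\theta|<\epsilon\}$, a non-empty open interval. For real $h\in C_c^\infty(I)$, put

$$\psi^h_j=\int h(\theta)\sin(j\theta)\,d\theta .$$

This sequence is summable, so it belongs to $\mathcal B$. The map (3) multiplies $h$ by $\lambda\cos\theta$. Therefore $\|\nu_{\psi^h}P^n\|_1=O(\epsilon^n)$.

We claim that the subspace of all $\psi^h$ is dense in $\mathcal B$. A continuous functional annihilating it is given by a sequence $y_j=O(e^{-W(j)})$. Let $\chi$ be a smooth even probability density supported in a small neighbourhood of $0$, and put $\hat\chi(j)=\int\chi(\theta)\cos(j\theta)\,d\theta$. Taking $h=\chi(\cdot-\theta)$ shows that

$$\sum_{j\ge1}y_j\hat\chi(j)\sin(j\theta)=0$$

for all $\theta$ in an interval. The measure $\sum_jy_j\hat\chi(j)(\delta_j-\delta_{-j})$ has total variation $O(e^{-W(u)})$ on $[u,\infty)$, because $\hat\chi$ is summable. Levinson's theorem gives $y_j\hat\chi(j)=0$ for all $j$. For any given $j$, we have $\hat\chi(j)>0$ once the support of $\chi$ is small enough. So $y=0$, and the claim follows from the Hahn-Banach theorem.

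*Conclusion.* For each integer $m\ge1$, the set

$$\{\psi:\|\nu_\psi P^n\|_1<m^{-n}\text{ for some }n\ge m\}$$

is open. It is dense by the claim, applied with $\epsilon<1/m$. Thus $r_*(\nu_\psi)=0$ on a residual set.

On the other hand, if $\psi=(1,0,0,\ldots)$, then after $2n$ steps of (3) the first coordinate is $(\lambda/2)^{2n}\binom{2n}{n}/(n+1)$. Hence $r^*(\nu_\psi)\ge\lambda$ for this $\psi$. For each rational $b\in(0,\lambda)$, the Banach-Steinhaus theorem now shows that $\sup_nb^{-n}\|\nu_\psi P^n\|_1=\infty$ on a residual set. Any $\psi$ lying in all these residual sets gives the required $\mu$ and $\mu'$. □

This construction uses measures with large positive and large negative parts. We do not know whether condition (i) remains necessary when $\mu'$ is required to equal $\pi$. However, the exponent $2$ is still the threshold in that case.

**Proposition 2.2** *For each $p\in(1,2)$, there are a reversible, geometrically ergodic chain and a probability measure $\mu\in L^p(\pi)$ such that $\mu-\pi$ has no rate.*

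**Proof:**
Choose $\gamma\in(1-1/p,\frac12)$. Use the chain above, with $a$ so small that $\kappa^{2\gamma}>2\kappa\ge\lambda$. For rapidly increasing positive integers $j_k$, let $\mu$ put mass $m_k=\kappa^{2\gamma j_k}$ at $j_k$, and its remaining mass at $0$. Since $\gamma p>p-1$, the sum $\sum_km_k^p\pi(j_k)^{1-p}$ is finite, so $\mu\in L^p(\pi)$.

Let $g$ be the sign function, so that $\pi(g)=0$. By symmetry, for $j\ge0$ the value $P^ng(j)$ is the probability that the chain started at $j$ avoids $0$ up to time $n$. Thus $\mu P^n(g)\ge m_k$ when $n=j_k-1$. It follows that $r^*(\mu-\pi)\ge\kappa^{2\gamma}>\lambda$.

By (2),

$$\|\mu P^n-\pi\|_{\rm var}\le\big(V(j_k)+\pi(V)\big)\lambda^n+\sum_{l>k}m_l .$$

Given $j_k$, choose $n_k$ with $(V(j_k)+\pi(V))^{1/n_k}\le1+1/k$. Then take the later $j_l$ so large that the last sum is at most $\lambda^{n_k}$. This gives $r_*(\mu-\pi)\le\lambda$. □

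## 3 Rates from a point, and hybrid samplers

From now on, the state space is countably generated. The function $d_n(x)=\|P^n(x,\cdot)-\pi\|_{\rm var}$ is then measurable (Roberts and Rosenthal, 1997, Appendix). We write

$$r_x=\liminf_nd_n(x)^{1/n},\qquad R_x=\limsup_nd_n(x)^{1/n}.$$

We begin with two examples which limit what can be proved. The first superposes independent, finitely dependent chains, a familiar device in the theory of mixing sequences.

**Proposition 3.1** *For each $s\in(0,1]$, there is an irreducible, aperiodic, positive recurrent chain on a countable space with $r_x=0$ and $R_x=s$ for every $x$.*

**Remark 3.1** *For $s=1$ the chain is not geometrically ergodic, although $r_x=0$. For $s<1$ it is geometrically ergodic, but $r_x$ gives no bound at all times. The lower limit in the proof of Roberts and Rosenthal (1997, Proposition 2.1) should therefore be replaced by a number between $R_x$ and $1$. Their proposition is unaffected.*

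**Proof:**
Let $N_1=2$, $N_{k+1}=\lceil\exp(N_k^2)\rceil$ and $\epsilon_k=s^{N_k}N_k^{-2}$. Register $k$ holds $N_k$ bits. At each step, every register independently discards its oldest bit and receives a new Bernoulli$(\epsilon_k)$ bit.

Since $\sum_kN_k\epsilon_k<\infty$, the chain lives on the countable set of configurations with finitely many ones. The product law is stationary. Every configuration leads to the zero configuration and can be reached from it, and the zero configuration has positive holding probability.

Fix $x$, and take $k\ge2$ so large that registers $k,k+1,\ldots$ of $x$ contain only zeros. Give the same new bits to the chain from $x$ and to a stationary copy. For $n\ge N_{k-1}$, they can differ only if one of these registers initially contained a one in the stationary copy. Hence

$$d_n(x)\le\sum_{l\ge k}N_l\epsilon_l\le2s^{N_k}/N_k .$$

Taking $n=N_{k-1}$ gives $r_x=0$, and taking $N_{k-1}\le n<N_k$ gives $R_x\le s$.

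At time $N_k-1$, the oldest bit of register $k$ is still $0$. Under $\pi$ it is $1$ with probability $\epsilon_k$. So $d_{N_k-1}(x)\ge\epsilon_k$, and $R_x\ge s$. □

**Proposition 3.2** *For each $\theta\in(0,\frac12)$, there is a reversible, uniformly ergodic chain with $P(x,\cdot)\ll\pi$ for all $x$, such that $r_x\le\theta$ and $R_x\ge\frac12$ on a set of $\pi$-measure $\frac12$.*

**Proof:**
A state consists of a level $k\ge0$ and a label in $\{-1,1\}^{\mathbb N}$. Under $\pi$, the level has law $(\beta_k)$ with $\beta_0=\frac12$, and the label is uniform and independent of the level.

Take integers $0=M_0=M_1<M_2<\cdots$. The label update $G_k$ keeps each of the first $M_k$ bits independently with probability $\theta$, and resamples all other bits uniformly. The chain moves as follows.

- From level $0$, it moves to level $k\ge0$ with probability $\beta_k$, and applies $G_k$.
- From level $k\ge1$, it moves to level $0$ or stays at $k$, each with probability $\frac12$, and applies $G_k$.

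Each $G_k$ is reversible and has a density, and $\beta_0\beta_k=\beta_k/2$. So the chain is reversible and has a density. From any state, with probability at least $\frac14$, the next two levels are both $0$ and the label is completely resampled. So the chain is uniformly ergodic.

Start at $x=(0,z)$. A copy started at level $0$ with a uniform label has law $\pi$ at every time $n\ge1$. Drive both copies with the same randomness. They differ at time $n$ only if some bit has been kept at every step. Conditioning on the first level visited, we obtain

$$d_n(x)\le\sum_k\beta_k\min\{1,M_k\theta^n\}.\tag{4}$$

For a lower bound, suppose that $M_k\ge2^{n+3}\theta^{-2n}$. Let $E$ be the set of states $(k,z')$ with $\sum_{j\le M_k}z_jz'_j>M_k\theta^n/2$. Chebyshev's inequality gives $\pi(E)\le\beta_k2^{-n-1}$.

With probability $\beta_k2^{1-n}$, the level is $k$ at all times $1,\ldots,n$. Given this event, the products $z_jz'_j$ for $j\le M_k$ at time $n$ are independent with mean $\theta^n$. Chebyshev's inequality then shows that the state lies in $E$ with conditional probability at least $\frac34$. Hence

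$$d_n(x)\ge\beta_k\big(\tfrac34\,2^{1-n}-2^{-n-1}\big)=\beta_k2^{-n}.\tag{5}$$

It remains to choose the constants. Put $\beta_2=\frac18$. Given $\beta_k$, choose in turn:

1. $n_k$ with $\beta_k^{1/n_k}\ge1-1/k$;
2. $M_k>M_{k-1}$ with $M_k\ge2^{n_k+3}\theta^{-2n_k}$;
3. $n'_k$ with $M_k^{1/n_k'}\le1+1/k$;
4. $\beta_{k+1}=\frac12\min\{\beta_k,\theta^{n'_k}\}$.

Give the remaining mass to level $1$. Then (5) along $n_k$ gives $R_x\ge\frac12$. Also, (4) gives $d_{n'_k}(x)\le(M_k+1)\theta^{n'_k}$, so $r_x\le\theta$. □

Although $r_x$ need not be a limit for a reversible chain, it does determine whether the chain is geometrically ergodic. The same is true of a two-step deterministic scan in which one step is a Gibbs update, since such an update is an orthogonal projection.

**Theorem 3.1** *Let $P$ be $\phi$-irreducible and aperiodic. Suppose that $P$ is reversible, or that $P=Q_1Q_2$, where $Q_1$ and $Q_2$ are reversible with respect to $\pi$ and one of them is non-negative definite on $L^2(\pi)$. The following are equivalent.*

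*(i) The chain is $\pi$-a.e. geometrically ergodic;*

*(ii) $\pi\{x:r_x<1\}>0$.*

*In the reversible case, furthermore, $\|P-\Pi\|_{L^2(\pi)}\le\operatorname{ess\,sup}_xr_x$.*

**Remark 3.2** *1. In (ii), the subsequence of times may depend on $x$ and may be arbitrarily sparse.*

*2. We use two facts recorded in Roberts and Rosenthal (1997, Section 2) for $\phi$-irreducible, aperiodic chains. Every set of positive $\pi$-measure contains a hyper-small set (Jain and Jamison, 1967). This is a set $S$ with $\pi(S)>0$ such that, for some $m$ and $\delta>0$, we have $P^m(x,\cdot)\ge\delta\,\pi(\cdot\cap S)$ for all $x\in S$. Also, geometric convergence in total variation from $\pi(\cdot\mid S)$, for one hyper-small set $S$, implies (i) (Nummelin and Tweedie, 1978).*

**Proof:**
Clearly (i) implies (ii). For the converse, put $T=P-\Pi$. There are contractions $A,B,H$ on $L^2(\pi)$, with $H$ self-adjoint, such that

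$$T^n=AH^{n-1}B,\qquad n\ge1 .$$

Indeed, the following standard choices work, where $G$ denotes a non-negative square root.

- If $P$ is reversible, take $A=H=T$ and $B=I$.
- If $Q_2=G^2$, take $A=(Q_1-\Pi)G$, $H=G(Q_1-\Pi)G$ and $B=G$.
- If $Q_1=G^2$, take $A=G$, $H=G(Q_2-\Pi)G$ and $B=G(Q_2-\Pi)$.

It follows that $e^{itT}=I+iA\big(\int_0^te^{isH}ds\big)B$ has norm at most $1+|t|$.

Fix a measurable $g$ with $|g|\le1$. By Jensen's inequality,

$$\int\log^+|e^{itT}g(x)|\,\pi(dx)\le\log(2+|t|).$$

By Fubini's theorem, the sequence $c_n=T^ng(x)$ therefore satisfies the hypothesis of Lemma 4.1 for $\pi$-a.e. $x$. Since $\sup_{N\ge n}|c_N|\le2d_n(x)$ for $n\ge1$, we obtain

$$\limsup_n|T^ng(x)|^{1/n}\le r_x\qquad\text{for $\pi$-a.e. }x .$$

Let $b>0$ and $S_b=\{x:r_x<b\}$. As $M\to\infty$, the sets

$$S_{b,M}=\{x\in S_b:|T^ng(x)|\le Mb^n\text{ for all }n\}$$

increase to $S_b$, up to a null set.

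Let $\mathcal E$ be the spectral measure of $H$. For $f\in L^2(\pi)$, put $m_f(ds)=\langle A^*f,\mathcal E(ds)Bg\rangle$. This measure has total variation at most $\|f\|_2\|g\|_2$, and its moment of order $n-1$ is $\langle f,T^ng\rangle$. By (M), it is carried by $[-b,b]$ whenever $f$ vanishes off some $S_{b,M}$. By continuity in $f$, the same holds whenever $f$ vanishes off $S_b$. For all such $f$ and all bounded $g$, we conclude that

$$|\langle f,T^ng\rangle|\le b^{n-1}\|f\|_2\|g\|_2 .\tag{6}$$

Under (ii), choose $b<1$ with $\pi(S_b)>0$, and a hyper-small set $S\subseteq S_b$. Applying (6) to $f=\mathbf 1_S/\pi(S)$ gives geometric convergence from $\pi(\cdot\mid S)$. This proves (i).

Finally, if $b>\operatorname{ess\,sup}r_x$, then (6) gives $\|T^n\|\le b^{n-1}$ for all $n\ge1$. When $T$ is self-adjoint, this implies $\|T\|\le b$. □

We now consider random-scan hybrid samplers. Let $\pi$ have a density $p$ with respect to a product $m_1\otimes\cdots\otimes m_k$ of $\sigma$-finite measures on $\mathcal X_1\times\cdots\times\mathcal X_k$. Write $y^{j,u}$ for the point $y$ with its $j$th coordinate replaced by $u$.

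From $y$, the kernel $Q_j$ moves to $y^{j,u}$ according to the sub-probability measure $a_j(y,u)\,m_j(du)$, and otherwise stays at $y$. We assume detailed balance:

$$p(y)\,a_j(y,u)=p(y^{j,u})\,a_j(y^{j,u},y_j)\qquad\text{for all }y,u .\tag{7}$$

For a Metropolis-Hastings update, $a_j$ is the proposal density multiplied by the acceptance probability. For a Gibbs update, it is the full conditional density. The hybrid sampler is $P=\sum_jw_jQ_j$, for fixed selection probabilities $w_j$.

For $J\subseteq\{1,\ldots,k\}$, write $m_J=\bigotimes_{j\in J}m_j$ and

$$Z_J(x)=\int p(y_J,x_{-J})\,m_J(dy_J),\qquad Z_\emptyset(x)=p(x).$$

These are marginal densities, so they are finite for $\pi$-a.e. $x$.

**Theorem 3.2** *Suppose that $p(x)>0$, that $Z_J(x)<\infty$ for every $J$, and that*

$$L=\max_j\ \sup_{y:\,p(y)>0}a_j(y,x_j)<\infty .$$

*Then $\lim_n\|P^n(x,\cdot)-\pi\|_{\rm var}^{1/n}$ exists. In particular, if the $Q_j$ are Metropolis-Hastings updates with bounded proposal densities, the limit exists for $\pi$-a.e. $x$.*

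**Remark 3.3** *No smoothness or tail condition is placed on $p$. The case $k=1$ is the ordinary Metropolis-Hastings algorithm. Proposition 3.2 shows that some restriction on the $a_j$ is needed even then.*

**Proof:**
We enlarge the chain by recording the set $J$ of coordinates in which a move has been accepted. Its state space is the disjoint union of the slices $\{y:y_{-J}=x_{-J}\}$, one for each $J$, and it starts at $(\emptyset,x)$. Give slice $J$ the measure $p(y)\,m_J(dy_J)$. Call the sum of these measures $\tilde\pi$. Its total mass is $Z=\sum_JZ_J(x)<\infty$.

The initial law has a density $h_0$ with respect to $\tilde\pi$, and $\|h_0\|_2=p(x)^{-1/2}$. We shall see that densities evolve by an operator $D+U$ on $L^2(\tilde\pi)$, where $D$ accounts for the transitions that preserve $J$, and $U$ for those that enlarge it.

On slice $J$, the operator $D$ consists of the updates $w_jQ_j$ for $j\in J$, together with holding probabilities. By (7), it is a self-adjoint contraction.

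Write $U=\sum_jw_jU_j$, where $U_j$ carries slice $J$ to slice $J\cup\{j\}$ for each $J\not\ni j$. For $y$ in the latter slice, put $y^\circ=y^{j,x_j}$. Equation (7) reads

$$p(y^\circ)\,a_j(y^\circ,y_j)=p(y)\,a_j(y,x_j).$$

So a density $h$ on slice $J$ is sent to $U_jh(y)=h(y^\circ)\,a_j(y,x_j)$. Using (7) once more,

$$\|U_jh\|_2^2\le L\int h(y^\circ)^2\,p(y^\circ)\,a_j(y^\circ,y_j)\,m_j(dy_j)\,m_J(dy_J)\le L\|h\|_2^2 .$$

Distinct slices are sent to distinct slices, so $\|U_j\|\le\sqrt L$. Hence $\|U\|\le\sqrt L$.

Now iterate Duhamel's formula for $e^{it(D+U)}$. For $t\ge0$, the $l$th term is

$$i^l\int_{0\le s_1\le\cdots\le s_l\le t}e^{i(t-s_l)D}\,U\,e^{i(s_l-s_{l-1})D}\cdots U\,e^{is_1D}\,ds .$$

The exponentials are unitary and preserve slices, while each $U$ increases $|J|$ by one. Thus all terms with $l>k$ vanish. The case $t<0$ is identical, and so

$$\|e^{it(D+U)}\|\le\sum_{l=0}^k\frac{(|t|\sqrt L)^l}{l!}\le(1+|t|\sqrt L)^k .$$

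Forgetting $J$ recovers the original chain and does not increase total variation. By the Cauchy-Schwarz inequality,

$$\|\delta_xe^{itP}\|_1\le\big(Z/p(x)\big)^{1/2}(1+|t|\sqrt L)^k .$$

Since $\pi e^{itP}=e^{it}\pi$, the measure $\delta_x-\pi$ satisfies (1). Proposition 2.1 completes the proof. □

These arguments depend on the spectrum being real. We do not know whether Theorems 3.1 and 3.2 extend to deterministic scans of three or more coordinates.

## 4 Appendix: A lemma on sequences

This appendix proves the lemma used in Proposition 2.1 and Theorem 3.1. It is a gap theorem of a classical kind, and follows from the regular growth of entire functions of Cartwright class (Ahlfors and Heins, 1949; Hayman, 1956; see Levin, 1996, Lectures 15 and 16). We need the following form of that result.

*Let $F$ be an entire function of exponential type $R>0$, with*

$$\int_{-\infty}^\infty\frac{\log^+|F(it)|}{1+t^2}\,dt<\infty .\tag{8}$$

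*Then $t^{-1}\log\max\{|F(t)|,|F(-t)|\}\to R$ as $t\to\infty$ outside a set $E\subseteq[1,\infty)$ with $\int_Edt/t<\infty$.*

**Lemma 4.1** *Let $(c_n)$ be a bounded sequence, and suppose that $F(z)=\sum_nc_nz^n/n!$ satisfies (8). Then*

$$\limsup_{n\to\infty}|c_n|^{1/n}\le\liminf_{n\to\infty}\Big(\sup_{N\ge n}|c_N|\Big)^{1/n}.$$

**Proof:**
The left side, $R\le1$, is the exponential type of $F$. If the inequality fails, then there are $b\in(0,R)$ and an infinite set $\mathcal N$ such that $|c_N|\le b^n$ whenever $N\ge n\in\mathcal N$.

Choose $\gamma>1$ with $b_1=b^{1/\gamma^3}<R$. Then

$$|c_N|\le b_1^N\qquad\text{for }n\in\mathcal N\text{ and }n\le N\le\gamma^3n .$$

By Chernoff's bound, there is $\eta\in(0,1)$, depending only on $\gamma$, such that a Poisson variable of mean $M$ falls outside $[M/\gamma,M\sqrt\gamma]$ with probability at most $2e^{-\eta M}$. Choose $R'\in(R,R\sqrt\gamma)$ with $(1-\eta)R'<R$. Choose $C$ such that $|c_N|\le C(R')^N$ for all $N$.

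Let $n\in\mathcal N$ and $t\in[\gamma n/R,\gamma^2n/R]$, and put $M=R't$. Then $[M/\gamma,M\sqrt\gamma]\subseteq[n,\gamma^3n]$. Splitting the power series according to whether $N$ lies in $[n,\gamma^3n]$, we obtain

$$|F(\pm t)|\le e^{b_1t}+2Ce^{(1-\eta)R't}.$$

Both exponents are smaller than $R$. Therefore, for all large $n\in\mathcal N$, the whole interval $[\gamma n/R,\gamma^2n/R]$ lies in the exceptional set $E$. Each such interval contributes $\log\gamma$ to $\int_Edt/t$, and infinitely many of them are disjoint. This is a contradiction. □

## References

[1] L. Ahlfors and M. Heins (1949), Questions of regularity connected with the Phragmén-Lindelöf principle. *Ann. Math.* **50**, 341–346.

[2] B. Beauzamy (1988), Introduction to operator theory and invariant subspaces. North-Holland, Amsterdam.

[3] J. Cheeger, M. Gromov, and M. Taylor (1982), Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Diff. Geom.* **17**, 15–53.

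[4] M.-F. Chen (2000), Equivalence of exponential ergodicity and $L^2$-exponential convergence for Markov chains. *Stoch. Proc. Appl.* **87**, 281–297.

[5] M.A. Gallegos-Herrada, D. Ledvinka, and J.S. Rosenthal (2024), Equivalences of geometric ergodicity of Markov chains. *J. Theor. Prob.* **37**. arXiv:2203.04395.

[6] W.K. Hayman (1956), Questions of regularity connected with the Phragmén-Lindelöf principle. *J. Math. Pures Appl.* **35**, 115–126.

[7] N. Jain and B. Jamison (1967), Contributions to Doeblin's theory of Markov processes. *Z. Wahrsch. Verw. Geb.* **8**, 19–40.

[8] I. Kontoyiannis and S.P. Meyn (2012), Geometric ergodicity and the spectral gap of non-reversible Markov chains. *Prob. Th. Rel. Fields* **154**, 327–339. arXiv:0906.5322.

[9] P. Koosis (1988), The logarithmic integral I. Cambridge University Press.

[10] B.Ya. Levin (1996), Lectures on entire functions. American Mathematical Society, Providence.

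[11] N. Levinson (1940), Gap and density theorems. American Mathematical Society, New York.

[12] E. Nummelin and R.L. Tweedie (1978), Geometric ergodicity and R-positivity for general Markov chains. *Ann. Prob.* **6**, 404–420.

[13] G.O. Roberts and J.S. Rosenthal (1997), Geometric ergodicity and hybrid Markov chains. *Elect. Comm. Prob.* **2**, 13–25.

[14] G.O. Roberts and R.L. Tweedie (2001), Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *J. Appl. Prob.* **38A**, 37–41.

[15] W. Stadje and A. Wübker (2011), Three kinds of geometric convergence for Markov chains and the spectral gap property. *Elect. J. Prob.* **16**, 1001–1019.

[16] G. Wang (2022), Exact convergence analysis of the independent Metropolis-Hastings algorithms. *Bernoulli* **28**, 2012–2033.
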